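# A note on the estimation of regression derivatives from $k$-wise independent observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much independence is needed to estimate the $m$-th derivative, $m\ge1$, of a regression function in random design. The design density is known and bounded away from zero and infinity, the errors have finite variance, and the function is bounded and satisfies zero boundary conditions. Only subsets of $k$ observations are assumed independent. For each fixed $k$, we find the minimax rate of the mean integrated squared error over Besov balls, up to a logarithm in one boundary case. Adaptation to all the balls $B^s_{p,r}$ with $p\ge2$ is possible if and only if $k\ge8m+4$. If the balls with $1\le p<2$ and $s>(2m+1)/p$ are added, it is possible if and only if $k\ge16m+8$.

**AMS 2020 subject classifications:** 62G08, 62G20, 62C20.

**Keywords and phrases:** Derivative estimation, Limited independence, Wavelets, Besov balls, Adaptation, Hypercontractivity.

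## 1. Introduction

We observe $n$ identically distributed pairs $W_i=(X_i,Y_i)$ with

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1.1}$$

Here $X_i$ has a known density $g$ on $[0,1]$, and $\xi_i$ is centered, has finite variance and is independent of $X_i$. The target is the derivative $f^{(m)}$, $m\ge1$. The pairs are only assumed to be *$k$-wise independent*: any $k$ of them are independent, and their joint law is otherwise unknown.

For independent pairs, Chesneau (2014) studies two wavelet estimators of $f^{(m)}$, following Prakasa Rao (1996) and Delyon and Juditsky (1996). The analysis of the linear one is a variance calculation, which involves two observations at a time. The thresholding one is adaptive. Its mean integrated squared error (MISE) is $O((\ln n/n)^{2s/(2s+2m+1)})$ when $f^{(m)}\in B^s_{p,r}(M)$, $s$ is below the order of the wavelets, and

$$\{p\ge2,\ s>0\}\quad\text{or}\quad\{1\le p<2,\ s>(2m+1)/p\}.\tag{1.2}$$

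This second result rests on exponential tail bounds, which involve the whole sample. Does a fixed order of independence suffice for such a conclusion, and if so, which order?

Nonparametric regression with dependent data is usually studied under mixing or long memory conditions; see Johnstone and Silverman (1997), Kulik and Raimondo (2009), Bertin *et al.* (2026) and Caron Parte *et al.* (2026). Limited independence imposes neither stationarity nor decay of dependence. It has mostly been studied in connection with pseudorandom sampling (Schmidt *et al.* (1995), Benjamini *et al.* (2012)). The closest statistical work we know is that of Averkamp and Houdré (2005), on thresholding under independent noise with finitely many moments. There, heavy tails can be removed by median filtering. Here, the obstructions apply to every estimator, even when each error is Gaussian.

We first find the minimax rate for each $k$. On every ball in (1.2), four-wise independence suffices for the rate $n^{-2s/(2s+2m+1)}$ of Stone (1982). We then show that one estimator can attain this rate on all these balls if and only if $k\ge16m+8$. For smaller $k$, a power of $n$ is lost on some ball. For the balls with $p\ge2$ alone, the threshold is $8m+4$. Thus, for a first derivative, the orders $4$, $12$ and $24$ play three different roles.

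Section 2 fixes the notation. Section 3 contains the estimators and the theorems, and Section 4 the proofs. Two classical inequalities are stated in the Appendix.

## 2. Preliminaries

### 2.1. Wavelet basis

Let $\Lambda_j=\{0,\dots,2^j-1\}$, and let

$$\{\phi_{\tau,l},\ l\in\Lambda_\tau\}\cup\{\psi_{j,l},\ j\ge\tau,\ l\in\Lambda_j\}$$

be the orthonormal basis of $\mathbb L^2([0,1])$ of Cohen *et al.* (1993). Its order is taken large enough for its elements to be $\mathcal C^m$ and for the mother wavelet $\psi$ to have $m$ vanishing moments. We use three properties:

- $\|\psi_{j,l}^{(m)}\|_2\le C2^{jm}$;
- at each level, a point belongs to a bounded number of supports;
- away from the endpoints, $\psi_{j,l}(x)=2^{j/2}\psi(2^jx-l)$.

The coefficients of $f^{(m)}$ are denoted by $c_\tau=(c_{\tau,l})_l$ and $d_j=(d_{j,l})_l$.

### 2.2. Besov balls

For $1\le p,r\le\infty$ and $M>0$, we write $f^{(m)}\in B^s_{p,r}(M)$ when

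$$\|c_\tau\|_p+\Big\|\big(2^{j(s+1/2-1/p)}\|d_j\|_p\big)_{j\ge\tau}\Big\|_r\le M .$$

We use this definition whenever $s_*=s-(1/p-1/2)_+>0$. It gives the usual Besov spaces when $s$ is below the regularity of the basis. On such a ball,

$$\sum_{j>j_1}\|d_j\|_2^2\le C2^{-2j_1s_*}.\tag{2.1}$$

Put $\Delta=(2m+1)(1/p-1/2)_+$. The *index* of the ball is

$$\mu=\mu(s,p)=\frac{2s}{s-\Delta}\ \text{ if } s>\Delta,\qquad \mu=\infty\ \text{ otherwise}.$$

The index equals $2$ when $p\ge2$. It is smaller than $4$ throughout (1.2), and it tends to $4$ when $p=1$ and $s\downarrow2m+1$.

## 3. Results

### 3.1. Assumptions

The integers $m\ge1$ and $k\ge2$ are fixed. The constants below are positive and known.

- **(H1)** $f^{(m-1)}$ is absolutely continuous, $f^{(i)}(0)=f^{(i)}(1)=0$ for $0\le i<m$, and $\|f\|_\infty\le C_1$.
- **(H2)** The density $g$ is known and $c_2\le g\le C_3$.
- **(H3)** $\mathbb E\xi_1=0$ and $\mathbb E\xi_1^2\le\sigma^2$.

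Let $\mathcal F^s_{p,r}(M)$ be the set of functions satisfying (H1) and $f^{(m)}\in B^s_{p,r}(M)$. Let $\mathcal P_k(f)$ be the set of $k$-wise independent laws of $(W_1,\dots,W_n)$ satisfying (1.1), (H2) and (H3). The maximal MISE of an estimator $T$ is

$$\mathcal R_k(T)=\sup_{f\in\mathcal F^s_{p,r}(M)}\ \sup_{P\in\mathcal P_k(f)}\mathbb E_P\|T-f^{(m)}\|_2^2 .$$

We set

$$\nu=2\lfloor k/2\rfloor,\qquad \epsilon_j=\frac{2^{jm}}{\sqrt n},\qquad J=n^{1/(2s+2m+1)},\qquad \varphi_n(s)=J^{-2s}=\frac{J^{2m+1}}n .$$

### 3.2. Wavelet estimators: when the smoothness is known

Our empirical coefficients are the truncated ones of Chesneau (2014), without the logarithm in the truncation level:

$$\hat d_{j,l}=\frac1n\sum_{i=1}^nV_{i,j,l}\mathbf 1_{\{|V_{i,j,l}|\le n\epsilon_j\}},\qquad V_{i,j,l}=(-1)^m\frac{Y_i}{g(X_i)}\psi_{j,l}^{(m)}(X_i).$$

We define $\hat c_{\tau,l}$ in the same way from $\phi_{\tau,l}$. Both of our estimators have the form

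$$\sum_{l\in\Lambda_\tau}\hat c_{\tau,l}\phi_{\tau,l}+\sum_{j=\tau}^{j_1}\sum_{l\in\hat A_j}\hat d_{j,l}\psi_{j,l}.\tag{3.1}$$

**Estimator with polynomial thresholds.** Let $\hat f_1^{(m)}$ be (3.1) with $\hat A_j=\{l:|\hat d_{j,l}|>t_j\epsilon_j\}$. If $p\ge2$, take $t_j=1$ and $2^{j_1}\asymp J$. If $p<2$, take

$$t_j=\max\big\{1,(2^j/J)^{p(s+m+1/2)/(\nu-p)}\big\},\qquad 2^{j_1}\asymp n^{1/(2s_*+2m+2/\nu)}.$$

**Theorem 3.1.** *Assume (H1)–(H3) and $s_*>0$, and put*

$$\rho_n=n^{-2s/(2s+2m+1)}+n^{-2s_*/(2s_*+2m+2/\nu)}.$$

*There are constants $c,C>0$ such that, for large $n$,*

$$c\rho_n\le\inf_T\mathcal R_k(T)\le\mathcal R_k(\hat f_1^{(m)})\le C\rho_n,$$

*except that the last bound is multiplied by $\ln n$ when $p<2$ and $\nu=\mu(s,p)$.*

The first term of $\rho_n$ dominates exactly when $\nu\ge\mu$. So the index measures the order of independence that a single ball requires. As $k$ increases, the second exponent moves from that of the linear estimator of Chesneau (2014) towards $2s_*/(2s_*+2m)$, the usual exponent of the sparse zone (Donoho *et al.* (1996)).

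### 3.3. Wavelet estimators: when the smoothness is unknown

**Estimator with a residual constraint.** Fix an even integer $q\ge2$ and a level $j_1$. Let $\hat f_2^{(m)}$ be (3.1), where $\hat A_j$ is a set of smallest cardinality such that

$$2^{-j}\sum_{l\notin\hat A_j}\hat d_{j,l}^{\,q}\le(2\kappa\epsilon_j)^q .$$

It is computed by retaining the coefficients in decreasing order of magnitude until the inequality holds. The constant $\kappa\ge1$ is large enough, depending only on $q,m,C_1,c_2,\sigma$ and the basis.

**Theorem 3.2.** *Assume (H1)–(H3) and $q\le k$, and put $h=\lfloor k/(2q)\rfloor$. If $p\ge2$ or $\mu(s,p)<q$, then*

$$\mathcal R_k(\hat f_2^{(m)})\le C\Big(\varphi_n(s)+2^{-2j_1s_*}+\frac1n\sum_{j=\tau}^{j_1}2^{j(2m+1-h)}\Big).$$

The last term shows why $m$ matters. A failure at level $j$ costs about $2^{j(2m+1)}/n$, and its probability is of order at most $2^{-jh}$. The next theorem shows that a term of this kind is unavoidable.

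**Theorem 3.3.** *Assume (H1)–(H3). Let $1\le B_n=n^{o(1)}$. Suppose that $T_n$ has MISE at most $B_n\varphi_n(s)$ on $\mathcal F^s_{p,r}(M)$ when the pairs are independent and the errors are $\mathcal N(0,\sigma^2)$. Then, for large $n$,*

$$\sup_{P\in\mathcal P_k(0)}\mathbb E_P\|T_n\|_2^2\ge cB_n^{-C}\,\frac{J^{2m+1-a}}n\tag{3.2}$$

*in each of the following cases:*

*(A) $a=\lfloor k/4\rfloor$;*

*(B) $p<2$, $\mu<\infty$ and*

$$a=\frac{(2m+1)\nu'}{(4m+1)\mu+2},\qquad \nu'=\begin{cases}\nu&\text{if 4 divides }\nu,\\ \nu-2\min(1,\mu/\nu)&\text{otherwise.}\end{cases}$$

Call a family of pairs $(s,p)$ *$k$-adaptable* if one sequence of estimators satisfies $\mathcal R_k(T_n)=O(\varphi_n(s))$ for every $(s,p)$ in the family and all $r$ and $M$.

**Theorem 3.4.** *Assume (H1)–(H3).*

*(i) The family $\{p\ge2,\ s>0\}$ is $k$-adaptable if and only if $k\ge8m+4$. For $0<s_0<s_1$, the family $\{p\ge2,\ s_0\le s\le s_1\}$ is $k$-adaptable if and only if*

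$$\frac{2m+1-\lfloor k/4\rfloor}{2s_0+2m+1}\le\frac{2m+1}{2s_1+2m+1}.\tag{3.3}$$

*(ii) The family (1.2) is $k$-adaptable if and only if $k\ge16m+8$.*

*(iii) For even $q\ge4$, the family $\{\mu(s,p)<q\}$ is $k$-adaptable if $k\ge(4m+2)q$, and is not if $k<(4m+1)q+2$.*

*The negative statements remain true if the rates are multiplied by $n^{o(1)}$.*

In particular, the rate $(\ln n/n)^{2s/(2s+2m+1)}$ cannot be attained throughout (1.2) when $k\le16m+7$. By (iii), no fixed $k$ allows adaptation over the whole zone $s>\Delta$.

**Remark 3.1.** In all our lower bounds, the design points are i.i.d. Given the design, the errors are $k$-wise independent and exactly Gaussian. Their joint law depends on the design.

**Remark 3.2.** Each negative statement of Theorem 3.4 involves only two balls, whose parameters do not depend on the basis. It therefore holds for the usual Besov spaces, on taking a sufficiently regular basis. The functions used in (i) and (ii) vanish near $0$ and $1$ and satisfy $\|f^{(m)}\|_\infty\to0$. So they also meet assumptions (K1) and (K2) of Chesneau (2014).

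**Conclusion and perspective.** On (1.2), the order of independence needed for adaptation is finite and grows linearly with the order of the derivative. We have not determined the logarithmic factor in the boundary case of Theorem 3.1, nor the exact threshold in Theorem 3.4(iii) for $q\ge6$. The case of an unknown design density is also left open.

## 4. Proofs

The constants $c$ and $C$ do not depend on $n$, $j$, $l$, the function in the ball, or the law in $\mathcal P_k(f)$.

### 4.1. Upper bounds

Fix a level $j$ and put $z_l=(\hat d_{j,l}-d_{j,l})/\epsilon_j$.

**Lemma 4.1.** *Let $q\le k$ be even and $Z=\sum_lz_l^q$. Then $\mathbb Ez_l^q\le C_q$. If $h\ge1$ is an integer and $2hq\le k$, then $\mathbb E(Z-\mathbb EZ)^{2h}\le C2^{jh}$.*

**Proof.** Both $z_l^q$ and $(Z-\mathbb EZ)^{2h}$ expand into bounded terms, each involving at most $k$ observations. We may therefore compute their expectations under full independence.

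Integration by parts and (H1) give $\mathbb EV_{i,j,l}=d_{j,l}$. Moreover,

$$\mathbb EV_{i,j,l}^2\le c_2^{-1}(C_1^2+\sigma^2)\|\psi_{j,l}^{(m)}\|_2^2\le Cn\epsilon_j^2 .$$

Write $z_l=\sum_iU_{i,l}-d_{j,l}/\epsilon_j$, where $U_{i,l}$ is the truncated variable divided by $n\epsilon_j$. Then

$$|U_{i,l}|\le1,\qquad \mathbb EU_{i,l}^2\le \frac Cn,\qquad |\mathbb Ez_l|\le\frac{\mathbb EV_{1,j,l}^2}{n\epsilon_j^2}\le C .$$

By (A.1), every moment of $z_l$ is bounded. The same argument applies to $\hat c_{\tau,l}$.

Let $Z'$ and $U'_{i,l}$ be obtained by replacing $W_i$ with an independent copy. Put $w_{i,l}=(1+|z_l-U_{i,l}|)^{q-1}$. This variable does not depend on $W_i$ and has bounded moments. We have

$$|Z-Z'|\le q\sum_l(|U_{i,l}|+|U'_{i,l}|)\,w_{i,l},$$

and a bounded number of terms in this sum are nonzero. Hence, for $b\ge2$,

$$\mathbb E\big(|Z-Z'|^b\mid (W_{i'})_{i'\ne i}\big)\le\frac Cn\sum_lw_{i,l}^b .$$

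The martingale differences of $Z$ are $D_i=\mathbb E(Z-Z'\mid W_1,\dots,W_i)$. The Jensen and Minkowski inequalities give

$$\mathbb ED_i^{2h}\le\frac{C2^j}n,\qquad \big\|\mathbb E(D_i^2\mid W_1,\dots,W_{i-1})\big\|_{\mathbb L^h}\le\frac{C2^j}n .$$

Thus (A.1) yields $\mathbb E(Z-\mathbb EZ)^{2h}\le C(2^{jh}+2^j)$. □

The next lemma is deterministic, in the manner of the optimal recovery arguments of Donoho *et al.* (1995).

**Lemma 4.2.** *Let $y=\theta+z\in\mathbb R^K$, $q\ge2$ and $R=\kappa K^{1/q}$ with $\kappa\ge1$. Let $\hat A$ have smallest cardinality subject to $\|y\mathbf 1_{\hat A^c}\|_q\le2R$, and put $\hat\theta=y\mathbf 1_{\hat A}$. Then*

$$\|\hat\theta-\theta\|_2\le K^{1/2-1/q}(\|z\|_q+2R).\tag{4.1}$$

*If also $\|z\|_q\le R$ and $\|\theta\|_p^p\le K\eta^p$, with $1\le p\le2$ and $0<\eta\le1$, then*

$$\|\hat\theta-\theta\|_2^2\le CK\eta^{p(q-2)/(q-p)},\tag{4.2}$$

*where the exponent is read as $2$ when $p=q=2$.*

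**Proof.** Since $\hat\theta-\theta=z-y\mathbf 1_{\hat A^c}$, we have $\|\hat\theta-\theta\|_q\le\|z\|_q+2R$. The Hölder inequality gives (4.1).

For (4.2) with $p=q=2$, note that $\|y\|_2\le2R$, so $\hat\theta=0$. Otherwise, put $t=\eta^{-p/(q-p)}$ and $A=\{l:|\theta_l|>t\}$. Then

$$|A|\le Kt^{-q},\qquad \|\theta\mathbf 1_{A^c}\|_q^q\le K\le R^q,\qquad \|\theta\mathbf 1_{A^c}\|_2^2\le Kt^{2-q}.$$

So $A$ satisfies the constraint, and $|\hat A|\le|A|$. The squared error outside $A\cup\hat A$ is at most $Kt^{2-q}$. On $A\cup\hat A$, it is at most $(2Kt^{-q})^{1-2/q}(3R)^2\le CKt^{2-q}$. □

For $p<2$, define

$$e(q)=2m+1-\Big(s+m+\frac12\Big)\frac{p(q-2)}{q-p}=\frac p{q-p}\big(q\Delta-s(q-2)\big).$$

Then $e(q)$ has the sign of $\mu-q$. For $p=2$, set $e(q)=-2s$. With $x_j=2^j/J$, we have on the ball

$$2^j\epsilon_j^2=\varphi_n(s)x_j^{2m+1},\qquad 2^{-j/p}\|d_j/\epsilon_j\|_p\le Mx_j^{-(s+m+1/2)}.\tag{4.3}$$

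**Proof of Theorem 3.1, upper bound.** If $|z_l|\le t_j/2$, the error of the thresholded coefficient is at most $3\min(|d_{j,l}|,t_j\epsilon_j)$. Otherwise, it is at most $3\epsilon_j|z_l|$. By Lemma 4.1 with $q=\nu$, level $j$ contributes at most

$$C\sum_l\min(d_{j,l}^2,t_j^2\epsilon_j^2)+C2^j\epsilon_j^2t_j^{2-\nu}.$$

The scaling coefficients and the levels with $2^j\le CJ$ thus contribute $O(\varphi_n(s))$. Together with (2.1), this settles the case $p\ge2$.

Let $p<2$ and $x_j\ge1$. We use $\min(d^2,t^2\epsilon^2)\le|d|^p(t\epsilon)^{2-p}$ and (4.3). The contribution of level $j$ is then at most

$$C2^j\epsilon_j^2t_j^{2-\nu}=C\varphi_n(s)x_j^{e(\nu)}.$$

At $j=j_1$ we have $t_j\asymp2^{j/\nu}$ and $\epsilon_j\asymp2^{-j(s_*+1/\nu)}$, so this quantity is of order $2^{-2j_1s_*}$. If $e(\nu)\ne0$, the sum over the levels is geometric and is $O(\varphi_n(s)+2^{-2j_1s_*})$. If $e(\nu)=0$, it has $O(\ln n)$ equal terms. We conclude with (2.1). □

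**Proof of Theorem 3.2.** By the Hölder inequality, the case $p>2$ reduces to $p=2$. Apply Lemma 4.2 with $K=2^j$ and $\theta=d_j/\epsilon_j$, and choose $\kappa^q\ge2C_q$.

On $\{Z\le R^q\}$, the relations (4.1)–(4.3) bound the squared error at level $j$ by $C\varphi_n(s)x_j^{2m+1}$ if $x_j\le1$, and by $C\varphi_n(s)x_j^{e(q)}$ if $x_j>1$. Since $e(q)<0$, these bounds sum to $O(\varphi_n(s))$.

On $\{Z>R^q\}$, (4.1) bounds it by $9\epsilon_j^2K^{1-2/q}Z^{2/q}$. On this event $Z\le2(Z-\mathbb EZ)$. For $h\ge1$, Lemma 4.1 therefore gives

$$\mathbb E\big(Z^{2/q}\mathbf 1_{\{Z>R^q\}}\big)\le R^2\,\mathbb E\Big(\frac{2(Z-\mathbb EZ)}{R^q}\Big)^{2h}\le CR^2K^{-h}.$$

For $h=0$, the final bound follows from the Jensen inequality. So this event contributes at most $C2^{j(2m+1-h)}/n$. It remains to add (2.1) and the term $O(1/n)$ from the scaling coefficients. □

### 4.2. Lower bounds

We take Gaussian errors, with $\sigma=1$ to lighten the notation. The dependence will be placed entirely in the signs of the responses.

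**Densities on the cube.** Densities and norms on $\{-1,1\}^N$ refer to the uniform probability. Write $F^{\le k}$ for the part of degree at most $k$ of the multilinear expansion of $F$. Call a density $R$ *$k$-uniform* if $R^{\le k}=1$. Equivalently, any $k$ signs are independent and uniform under $R$.

The following use of duality and hypercontractivity is borrowed from Austrin and Håstad (2011) and O'Donnell and Zhao (2018).

**Lemma 4.3.** *Let $c_0=e^{-k}/2$.*

*(a) If $w$ has mean zero, degree at most $k$ and $\|w\|_2\le c_0$, there is a density $F\ge1/2$ with $F^{\le k}=1+w$.*

*(b) If $Q$ is a density, $0\le\pi\le1/2$ and $\pi\|Q^{\le k}-1\|_2\le c_0$, there is a $k$-uniform density $R\ge\pi Q$.*

**Proof.** By (A.2), the linear form $G\mapsto\langle w,G\rangle$ on polynomials of degree at most $k$ has norm at most $1/2$ for $\|\cdot\|_1$. The Hahn–Banach theorem gives $v$ with $\|v\|_\infty\le1/2$ and $v^{\le k}=w$. For (a), take $F=1+v$. For (b), take $w=-\pi(Q^{\le k}-1)$ and $R=\pi Q+1-\pi+v$. □

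Choosing the $v$ of smallest $\mathbb L^2$ norm makes these constructions measurable in $w$.

**Reduction to signs.** Let $\Psi$ be the compactly supported function with $\Psi^{(m)}=\psi$, and let $\Psi_{j,l}=2^{j/2}\Psi(2^j\cdot-l)$. Choose $K\asymp2^j$ interior indices, $K\le2^j$, for which these functions have disjoint supports. For $\theta\in\{-1,0,1\}^K$, put

$$f_\theta=\frac\lambda{\sqrt n}\sum_l\theta_l\Psi_{j,l},\qquad\text{so that}\qquad f_\theta^{(m)}=\lambda\epsilon_j\sum_l\theta_l\psi_{j,l}.$$

Suppose that $\theta$ has at most $S\ge1$ nonzero entries, and that

$$1\le\lambda^2\le2^j,\qquad S\lambda^2\epsilon_j^2\to0.\tag{4.4}$$

Since $m\ge1$, this implies $4^j/n\to0$ and $\|f_\theta\|_\infty\to0$. In particular, (H1) holds for large $n$.

Let $\mathcal D=(X_i,|Y_i|)_{i\le n}$ and $\zeta_i=\operatorname{sign}Y_i$. For independent pairs, let $\Gamma_f$ be the law of $\mathcal D$. Given $\mathcal D$, the signs are then independent with means $\tanh(f(X_i)|Y_i|)$. Replacing this conditional law by any law with the same $k$-dimensional marginals produces an element of $\mathcal P_k(f)$.

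The $\chi^2$ divergence of the law of $|\mathcal N(x,1)|$ from that of $|\mathcal N(0,1)|$ is $\cosh(x^2)-1$, which is at most $x^4$ for $|x|\le1$. By the Pinsker inequality and (4.4),

$$\mathrm{TV}(\Gamma_{f_\theta},\Gamma_0)^2\le n\int f_\theta^4g\le C\frac{S\lambda^42^j}n\le CS\lambda^2\epsilon_j^2\to0.\tag{4.5}$$

Define the event

$$\mathcal G=\Big\{\max_l\frac1n\sum_i\Psi_{j,l}(X_i)^2Y_i^2\le2C_3\|\Psi\|_2^2\Big\}.$$

The Chebyshev inequality and a union bound give $\Gamma_0(\mathcal G^c)\le C4^j/n\to0$.

Let $I_l$ be the set of $i$ such that $X_i$ lies in the support of $\Psi_{j,l}$. For $i\in I_l$, put $a_i=\tanh(\lambda\Psi_{j,l}(X_i)|Y_i|/\sqrt n)$. Averaging over $\theta_l=\pm1$ gives the signs in $I_l$ the density

$$L_l=\frac12\prod_{i\in I_l}(1+a_i\zeta_i)+\frac12\prod_{i\in I_l}(1-a_i\zeta_i)=1+\sum_{d\ge1}L_{l,d},$$

where $L_{l,d}$ is homogeneous of degree $2d$. Put $H=\nu/2$. On $\mathcal G$,

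$$\|L_{l,d}\|_2\le\Big(\sum_{i\in I_l}a_i^2\Big)^d\le C\lambda^{2d},\qquad 1\le d\le H.\tag{4.6}$$

**Proof of Theorem 3.1, lower bound.** First take independent pairs, $2^j\asymp J$, $\theta\in\{-1,1\}^K$ and a small constant $\lambda$. The functions $f_\theta$ belong to the class, and neighbouring laws have Kullback divergence at most $C\lambda^2$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives the classical bound $cK\lambda^2\epsilon_j^2\asymp\varphi_n(s)$. This suffices when $p\ge2$.

Now let $p<2$. Take $2^j\asymp n^{1/(2s_*+2m+2/\nu)}$, $\lambda=c_12^{j/\nu}$ and $\omega=1/K$. For small $c_1$, each $f_\theta$ with one nonzero entry belongs to the class, and (4.4) holds with $S=1$.

On $\mathcal G$, (4.6) gives $\omega\|L_l^{\le k}-1\|_2\le Cc_1^\nu$. For small $c_1$, Lemma 4.3(b) then provides a $k$-uniform density on the signs in $I_l$ of the form

$$R_l=\omega L_l+(1-\omega)R_l',$$

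where $R_l'$ is a density. Outside $\mathcal G$, set $R_l=1$.

Define $P_0\in\mathcal P_k(0)$ by drawing $\mathcal D$ from $\Gamma_0$ and the signs from $\prod_lR_l$. If the only nonzero entry of $\theta$ is at $l_0$, define $P_\theta\in\mathcal P_k(f_\theta)$ by drawing $\mathcal D$ from $\Gamma_{f_\theta}$ and replacing $R_{l_0}$ with $\prod_{i\in I_{l_0}}(1+\theta_{l_0}a_i\zeta_i)$. Let $\bar P$ be the average of these $2K$ laws.

By (4.5), we may draw $\mathcal D$ from $\Gamma_0$ in every $P_\theta$, at a cost $o(1)$ in total variation. Given $\mathcal D\in\mathcal G$, both $P_0$ and $\bar P$ are then generated from labels $b_l\in\{0,1\}$, using $L_l$ if $b_l=1$ and $R_l'$ otherwise. Under $P_0$, the labels are i.i.d. Bernoulli$(1/K)$. Under $\bar P$, one uniformly chosen label is in addition set to $1$. The likelihood ratio of the labels is $\sum_lb_l$. Therefore

$$\mathrm{TV}(P_0,\bar P)\le\tfrac12\,\mathbb E\Big|\sum_lb_l-1\Big|+o(1)\le\tfrac12+o(1).$$

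Considering the event $\{\|T\|_2\ge\lambda\epsilon_j/2\}$, we obtain $\mathcal R_k(T)\ge c\lambda^2\epsilon_j^2\asymp2^{-2js_*}$. This is the second term of $\rho_n$. □

For adaptation, many coefficients have to be imitated at once.

**Lemma 4.4.** *Let $\mathcal D\in\mathcal G$, $\lambda\ge1$, $2^{-j/2}\le\omega\le1$ and $u=\omega2^{j/2}$. Put $Q=\prod_l(1-\omega+\omega L_l)$. There is a $k$-uniform density $R\ge\pi Q$, where*

$$\pi=c(u\lambda^2)^{-H}\times\begin{cases}1&\text{if $H$ is even},\\ u\min(\lambda^2,\omega^{-1/H})&\text{if $H$ is odd}.\end{cases}$$

**Proof.** The density $Q$ has only even degrees. Its part $Q_d$ of degree $2d$ is an orthogonal sum of terms $\omega^bL_{l_1,d_1}\cdots L_{l_b,d_b}$, with $l_1<\dots<l_b$, $d_i\ge1$ and $\sum_id_i=d$. By (4.6), for $d\le H$,

$$\|Q_d\|_2^2\le C\lambda^{4d}\sum_{b=1}^d(K\omega^2)^b\le C(u\lambda^2)^{2d}.$$

For even $H$, Lemma 4.3(b) gives the result.

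For odd $H$, we first cancel the highest degree. Put $t=\min(1,c'\omega^{-1/H}\lambda^{-2})$, with $c'\le1$ small. Then $\omega(t\lambda^2)^d\le c'$ for $1\le d\le H$. By (4.6) and Lemma 4.3(a), there are densities $F_l$ on the signs in $I_l$ with

$$F_l^{\le k}=1+\omega\sum_{d=1}^H(-t)^dL_{l,d}.$$

The sets $I_l$ are disjoint, so $F=\prod_lF_l$ satisfies $F^{\le k}=1+\sum_{d=1}^H(-t)^dQ_d$. Consider the density

$$\bar Q=\frac{t^HQ+F}{1+t^H}.$$

Its part of degree $2H$ vanishes because $H$ is odd. Since $t\le1$ and $tu\lambda^2\ge c'$, we get $\|\bar Q^{\le k}-1\|_2\le C(tu\lambda^2)^{H-1}$. Lemma 4.3(b) provides a $k$-uniform density

$$R\ge c(tu\lambda^2)^{1-H}\bar Q\ge c\,t\,(u\lambda^2)^{1-H}Q,$$

which is the stated bound. □

**Proof of Theorem 3.3.** The two cases use the following choices:

- in case (A), $\omega=1$, $\chi=1$ and $J'=2^j$;
- in case (B), $\omega=2^{-j/2}$, $\chi=\omega^{-1/\mu}$ and $J'=2^j\omega^{(\mu-2)/(\mu(2m+1))}$.

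Let $b=(C'B_n)^{1/(2s)}$, with $C'$ large. Choose $j$ such that $b\le J/J'\le2b$, and put

$$\lambda=\tfrac12Mb^{s+m+1/2}\chi .$$

Let the $\theta_l$ be i.i.d., equal to $1$ and to $-1$ with probability $\omega/2$ each, and to $0$ otherwise. Call $\theta$ *typical* if its number of nonzero entries lies in $[\omega K/2,2\omega K]$. This has probability tending to $1$.

For typical $\theta$, the Besov norm of $f_\theta^{(m)}$ is at most

$$2\lambda\omega^{1/p}(2^j/J)^{s+m+1/2}\le M.$$

In case (B), the powers of $\omega$ cancel here because $e(\mu)=0$. Also,

$$\mathcal E:=\omega K\lambda^2\epsilon_j^2\asymp b^{2s}\varphi_n(s).$$

Take $C'$ so large that $\lambda\ge1$ and $\mathcal E\ge100B_n\varphi_n(s)$. As $B_n=n^{o(1)}$, (4.4) holds with $S=2\omega K$.

For typical $\theta$, we have $\|f_\theta^{(m)}\|_2^2\ge\mathcal E/2$. By the hypothesis on $T_n$ and the Markov inequality, the event $\mathcal A=\{\|T_n\|_2^2\ge\mathcal E/8\}$ has probability at least $0.92$ for independent pairs with regression function $f_\theta$. We now use (4.5) and average over $\theta$. If $\mathcal D$ is drawn from $\Gamma_0$ and the signs from $Q$, then $\mathcal A\cap\mathcal G$ has probability at least $1/2$ for large $n$.

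Define $P\in\mathcal P_k(0)$ by drawing $\mathcal D$ from $\Gamma_0$, and the signs from the density $R$ of Lemma 4.4 on $\mathcal G$ and uniformly outside $\mathcal G$. Then

$$\mathbb E_P\|T_n\|_2^2\ge\frac{\pi\mathcal E}{16}\ge\pi\,\frac{J^{2m+1}}n .$$

It remains to bound $\pi$ from below.

In case (A), $u=2^{j/2}$ and $\lambda\le CB_n^C$. Thus $\pi\ge cB_n^{-C}2^{-j\lfloor H/2\rfloor}$, and $\lfloor H/2\rfloor=\lfloor k/4\rfloor$.

In case (B), $u=1$ and $\chi\le\lambda\le CB_n^C\chi$, where $\chi=2^{j/(2\mu)}$. Since $\omega^{-1/H}=\chi^{2\mu/\nu}$, we get $\pi\ge cB_n^{-C}\chi^{-\nu'}$. Finally, $(J')^{2m+1}=\chi^{(4m+1)\mu+2}$.

In both cases $\pi\ge cB_n^{-C}J^{-a}$, which proves (3.2). □

### 4.3. The adaptation thresholds

**Proof of Theorem 3.4.** *Sufficiency.* Let $k\ge(4m+2)q$, and use $\hat f_2^{(m)}$ with $2^{j_1}\asymp n$. Then $h\ge2m+1$, so the last term in Theorem 3.2 is $O(\ln n/n)=o(\varphi_n(s))$. A finite index implies $s_*\ge2s/3$, so $2^{-2j_1s_*}=O(\varphi_n(s))$ as well. The choices $q=2$, $q=4$ and general $q$ give the thresholds in (i), (ii) and (iii).

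For $s\in[s_0,s_1]$ and $p\ge2$, take $q=2$ and $2^{j_1}\asymp n^{1/(2s_0+2m+1)}$. The second term in Theorem 3.2 is $O(\varphi_n(s))$. Under (3.3), the third is $O(\varphi_n(s_1))$.

*Necessity.* The zero function belongs to every class, and

$$\varphi_n(s')=n^{-1}\,n^{(2m+1)/(2s'+2m+1)}.$$

If (3.3) fails, Theorem 3.3(A) with $s=s_0$ gives a risk at zero that exceeds $\varphi_n(s_1)$ by a power of $n$.

The other families contain pairs $(s',2)$ with $s'$ arbitrarily large. It therefore suffices to find one member for which Theorem 3.3 gives $a<2m+1$.

For (i), case (A) does so when $k<8m+4$.

For (ii), it suffices to treat $k=16m+7$, since $\mathcal P_k$ decreases with $k$. Then $\nu=16m+6$ is not divisible by $4$. Take $p=1$ and let $s\downarrow2m+1$. Then $\mu\uparrow4$, so that

$$\nu'\to16m+6-\frac8{16m+6},\qquad (4m+1)\mu+2\to16m+6 .$$

Hence case (B) gives $a<2m+1$ for $s$ close enough to $2m+1$.

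For (iii), take $p=1$ and $\mu<q$ so close to $q$ that $k<(4m+1)\mu+2$. Since $\nu'\le k$, case (B) gives $a<2m+1$.

All these gaps are powers of $n$, and Theorem 3.3 allows $B_n=n^{o(1)}$. This proves the last assertion. □

## Appendix

**Rosenthal's inequality for martingales** (Hall and Heyde (1980), Theorem 2.12). Let $D_1,\dots,D_n$ be martingale differences for a filtration $(\mathcal A_i)$, and let $b\ge2$. Then

$$\mathbb E\Big|\sum_iD_i\Big|^b\le C_b\Big\{\mathbb E\Big(\sum_i\mathbb E(D_i^2\mid\mathcal A_{i-1})\Big)^{b/2}+\sum_i\mathbb E|D_i|^b\Big\}.\tag{A.1}$$

**A consequence of hypercontractivity** (O'Donnell (2014), Theorem 9.22). If $G:\{-1,1\}^N\to\mathbb R$ has degree at most $k$, then, for the uniform probability,

$$\|G\|_2\le e^k\|G\|_1.\tag{A.2}$$

## References

- Austrin, P. and Håstad, J. (2011). Randomly supported independence and resistance, *SIAM Journal on Computing*, 40, 1-27.
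- Averkamp, R. and Houdré, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality, *Annals of Statistics*, 33, 2164-2193.
- Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On k-wise independent distributions and Boolean functions, arXiv:1201.3261.
- Bertin, K., Fermin, L. and Padrino, M.A. (2026). Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density, arXiv:2611.37593.
- Caron Parte, E., Dedecker, J. and Michel, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence, arXiv:2609.29231.
- Chesneau, C. (2014). A note on wavelet estimation of the derivatives of a regression function in a random design setting, hal-00925546.
- Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms, *Applied and Computational Harmonic Analysis*, 1, 54-81.
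- Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators, *Applied and Computational Harmonic Analysis*, 3, 215-228.
- Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia?, *Journal of the Royal Statistical Society, Series B*, 57, 301-369.
- Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding, *Annals of Statistics*, 24, 508-539.
- Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*, Academic Press.
- Johnstone, I.M. and Silverman, B.W. (1997). Wavelet threshold estimators for data with correlated noise, *Journal of the Royal Statistical Society, Series B*, 59, 319-351.
- Kulik, R. and Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors, *Annals of Statistics*, 37, 3396-3430.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*, Cambridge University Press.
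- O'Donnell, R. and Zhao, Y. (2018). On closeness to k-wise uniformity, *Proceedings of APPROX/RANDOM 2018*.
- Prakasa Rao, B.L.S. (1996). Nonparametric estimation of the derivatives of a density by the method of wavelets, *Bulletin of Informatics and Cybernetics*, 28, 91-100.
- Schmidt, J.P., Siegel, A. and Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence, *SIAM Journal on Discrete Mathematics*, 8, 223-250.
- Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression, *Annals of Statistics*, 10, 1040-1053.
- Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer.
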